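\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{alg}{Algorithm}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\colspan}{\operatorname{colspan}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\CS}{C_{\mathrm{score}}}
\newcommand{\eps}{\varepsilon}

\title{Inverse regression beyond Gaussian inputs\\[4pt]
\large Certified ridge approximation of quasi-convex functions\\ with log-concave input densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

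\begin{document}
\maketitle

\begin{abstract}
Inverse regression reduces the input dimension of a computer model from random runs alone. It has two known weaknesses: non-elliptical inputs can produce spurious directions, and a small eigenvalue need not belong to an unimportant direction. We address both for \emph{quasi-convex} models whose input density is known and log-concave. We study the matrix obtained from sliced average variance estimation by replacing the inputs with their score. Suppose the density is strongly log-concave, is \emph{self-concordant}, and satisfies a moment condition, as beta product and Dirichlet densities with parameters above four do. Then the column space of this matrix is exactly the central subspace. Moreover, its trailing eigenvalues bound the ridge approximation error, measured in output percentiles, with a constant that does not depend on the number of inputs. For an arbitrary log-concave density, including the uniform density on a hypercube, a reweighted estimator gives an error bound whose constant is polynomial in the dimension. It finds an $\eps$-accurate subspace for every quasi-convex ridge function from a number of runs polynomial in the dimension and $1/\eps$, with no eigenvalue gap; the degree of the polynomial is large. The proofs rest on a dimension-free quantitative form of Pr\'ekopa's theorem, which we reduce to five dimensions.
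\end{abstract}

\section{Introduction and related literature}

A computer model is a deterministic function $y=f(x)$ of $m$ inputs, which are drawn from a known density $p$. Parameter reduction seeks a \emph{ridge approximation} $f(x)\approx g(A^\top x)$, where $A$ has $n<m$ columns. When gradients are available, the active subspace method comes with a guarantee: the trailing eigenvalues of $\E[\nabla f\nabla f^\top]$ bound the approximation error \cite{CDW}.

Glaws, Constantine, and Cook \cite{GCC} examined sliced inverse regression (SIR) \cite{Li} and sliced average variance estimation (SAVE) \cite{CW} as gradient-free alternatives. They treated exact ridge functions and identified three obstacles to practical use. Both methods can assign eigenvalue zero to a direction that matters. Small eigenvalues are hard to separate from sampling noise. And inputs that are not elliptically symmetric, such as uniform inputs on a box, can create eigenvalues that do not come from $f$.

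Spurious directions have been attacked by reweighting the inputs \cite{CN} and by using the score of the input density \cite{HS,JSA}. The closest method to ours is that of Babichev and Bach \cite{BB}, who average first- and second-order scores within slices and obtain matrices with range inside the central subspace. A containment of this kind does not say how much is lost by discarding the other directions. Recent work on multi-index models with log-concave inputs searches for the subspace with moment tensors of higher degree \cite{DKM}.

Earlier results on missed directions use Gaussian inputs and convexity. Vempala \cite{V} showed that conditioning a Gaussian on a convex set lowers the variance in each relevant direction. Diakonikolas, Kane, and Stewart \cite{DKS} proved a robust converse for intersections of $k$ half-spaces, with a loss polynomial in $k$. Courtade and Fathi \cite{CF} obtained related estimates in Wasserstein distance. De, Nadimpalli, and Servedio \cite[Conjecture 2]{DNS} asked for a dimension-free converse for symmetric convex sets. The Gaussian case of Corollary~\ref{cor:sets} gives one, but our subject is non-Gaussian inputs, where the variance of $x$ is no longer the right statistic.

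\subsection{Main results and discussion}

Write $p=e^{-V}$, and consider
\begin{equation}\label{eq:C}
B(y)=\E[\nabla^2V\mid y]-\Cov[\nabla V\mid y],\qquad \CS=\E\big[B(y)^2\big].
\end{equation}
For standard Gaussian inputs, $B(y)=I-\Cov[x\mid y]$, and $\CS$ is the SAVE matrix. Let $f$ be quasi-convex. Let $V$ be $\kappa$-self-concordant with $\nabla^2V\succeq\sigma^{-2}I$ and satisfy the moment condition of Assumption~\ref{as:p}. Theorem~\ref{thm:cert} states that the first $n$ eigenvectors $A$ of $\CS$ satisfy
\[
\Err(A)\le C\sigma(1+\kappa)\Big(\sqrt{\lambda_{n+1}}+\dots+\sqrt{\lambda_m}\Big)^{1/2}.
\]
Here $\Err$ is the mean absolute error in the percentile of the output, and $C$ is an absolute constant. This is a gradient-free counterpart of the active subspace bound. It requires neither elliptic symmetry, nor independent inputs, nor smoothness of $f$, nor exact ridge structure. It also implies that $\colspan(\CS)$ equals the central subspace.

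Theorem~\ref{thm:sample} is a finite-sample version. Theorem~\ref{thm:all} removes every assumption on the known density other than log-concavity and standardization, at a cost polynomial in $m$.

The key step is Theorem~\ref{thm:flux}. Pr\'ekopa's theorem says that the probability of a convex set is log-concave under translation. We show that, for a self-concordant density, the curvature of the log-probability in a direction controls the influence of that direction, uniformly in the dimension.

\subsection{Practical considerations and scope}

The input density must be known, which is usual in computer experiments. Quasi-convexity must be known from the application, since our estimators do not test it. It holds for convex outputs and their increasing transformations. Some such hypothesis is necessary (Example~\ref{ex:limits}).

Our constants are not optimized, and we report no numerical experiments. For uniform inputs on a hypercube we prove a bound that is polynomial in $m$, and we do not know whether a dimension-free bound is possible there. An experimenter who is free to choose the density on a box can obtain the dimension-free bound by choosing beta marginals.

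\subsection{Paper outline}

Section~\ref{sec:sdr} describes the input densities and the inverse moments. Section~\ref{sec:ridge} defines the approximation problem. Section~\ref{sec:main} states the main results, and Section~\ref{sec:ex} gives examples. Section~\ref{sec:end} concludes. The proofs are in the appendices. Throughout, $C$ denotes a positive absolute constant that may change from line to line.

\section{Sufficient dimension reduction with scores}\label{sec:sdr}

Let $p=e^{-V}$ on an open convex set $\Omega\subseteq\R^m$, and let $p=0$ elsewhere. Write $\mu$ for the corresponding probability measure, $H=\nabla^2V$, and $\E_K$ for expectation conditional on $x\in K$.

\begin{define}[Self-concordance \cite{NN}]
The density $p$ is \emph{$\kappa$-self-concordant} if $V$ is smooth, $H\succ0$, $V(x)\to\infty$ as $x\to\partial\Omega$, and
\[
|D^3V(x)[u,u,u]|\le2\kappa\,\big(u^\top H(x)u\big)^{3/2}\qquad(x\in\Omega,\ u\in\R^m).
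\]
\end{define}

The third-derivative inequality is preserved, with the same $\kappa$, by affine changes of variables, by restriction to affine subspaces, and by sums. A convex quadratic satisfies it with $\kappa=0$. These closure properties are what the proof uses.

\begin{assumption}\label{as:p}
The density $p$ is $\kappa$-self-concordant, $H\succeq\sigma^{-2}I$ on $\Omega$, and $\E[\,|\nabla V|^4+\|H\|^2\,]<\infty$. We write $c_p=\sigma(1+\kappa)$.
\end{assumption}

The \emph{central subspace} of $f$ is the smallest subspace $\colspan(A)$ such that $f(x)=g(A^\top x)$ almost surely for some $g$. The following containment is, in substance, that of \cite{BB}. It needs no convexity of $f$.

\begin{prop}\label{prop:contain}
Under Assumption~\ref{as:p}, if $f(x)=g(A^\top x)$ almost surely, then $\colspan(\CS)\subseteq\colspan(A)$.
\end{prop}

For a set $K\subseteq\Omega$ of positive probability, the analogue of $B(y)$ is
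\begin{equation}\label{eq:M}
M_K=\E_K[H]-\Cov[\nabla V\mid x\in K].
\end{equation}
If $K$ is compact, $M_K$ is the Hessian of $t\mapsto-\log\mu(K+t)$ at $t=0$.

\section{Ridge approximation}\label{sec:ridge}

\begin{define}
A Borel function $f:\Omega\to\R$ is \emph{quasi-convex} if every sublevel set $K_s=\{x\in\Omega:f(x)\le s\}$ is convex.
\end{define}

Let $A\in\R^{m\times n}$ have orthonormal columns, and put $Q=I-AA^\top$. The distance from a set $K$ to the sets determined by $A^\top x$ is
\[
\delta_\mu(K,A)=\min_{L\subseteq\R^n}\mu\big(K\,\triangle\,\{x:A^\top x\in L\}\big)=\E\min(a,1-a),\qquad a=\Prob(x\in K\mid A^\top x).
\]

Inverse regression is unchanged by a strictly increasing transformation of the output, so we measure error on a scale with the same invariance. Let $\pi_y$ be the law of $y$, and let $F(s)=\Prob(y<s)$. Let $g_A(z)$ be the smallest conditional median of $y$ given $A^\top x=z$. Define
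\[
\Err(A)=\E\big|F(f(x))-F(g_A(A^\top x))\big|.
\]
If $\pi_y$ has no atoms, the best constant approximation has error $1/4$.

We have $g_A(z)\le s$ exactly when $\Prob(y\le s\mid A^\top x=z)\ge1/2$. Hence $\delta_\mu(K_s,A)$ is the probability that exactly one of $f(x)$ and $g_A(A^\top x)$ exceeds $s$. Since $F(t)=\int1\{t>s\}\,d\pi_y(s)$,
\begin{equation}\label{eq:layer}
\Err(A)=\int\delta_\mu(K_s,A)\,d\pi_y(s).
\end{equation}
Integrating against $ds$ instead gives the error $\E|f-g_A|$ in the original units.

\begin{prob}[Certified ridge approximation]
Given independent runs $(x_i,f(x_i))$, $i=1,\dots,N$, with $x_i\sim p$, find $A$ together with an upper bound on $\Err(A)$.
\end{prob}

\section{Inverse regression as ridge approximation}\label{sec:main}

\subsection{The population bound}

A \emph{smooth body} is a compact convex set with nonempty interior whose boundary is smooth and contains no segment. Let $\nu$ be its outer normal. The influence of a direction $v$ on a smooth body $K\subset\Omega$ is
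\[
J_v(K)=\int_{\partial K}|v^\top\nu|\,p\,dS=\lim_{t\downarrow0}\frac{\mu(K\,\triangle\,(K+tv))}{t}.
\]
This is the geometric influence of \cite{KMS}.

\begin{thm}\label{thm:flux}
Let $p$ be a $\kappa$-self-concordant density on $\R^m$, and let $K\subset\Omega$ be a smooth body. Then $M_K\succeq0$, and for every $v\in\R^m$,
\begin{equation}\label{eq:flux}
J_v(K)\le C(1+\kappa)\log\frac{e}{\mu(K)}\,\big(v^\top M_Kv\big)^{1/2}.
\end{equation}
\end{thm}

When $K$ is translated, probability enters through one part of its boundary and leaves through another. First-order methods see only the difference of the two flows, which may vanish. The left side of \eqref{eq:flux} is their sum. The theorem says that the flows cannot cancel without leaving a mark on the second-order moments.

\begin{cor}\label{cor:sets}
Under Assumption~\ref{as:p}, every convex $K\subseteq\Omega$ with $\mu(K)>0$ satisfies $M_K\succeq0$ and, for every $A$,
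\[
\delta_\mu(K,A)\le Cc_p\log\frac e{\mu(K)}\,(\tr QM_K)^{1/2}.
\]
\end{cor}

\begin{thm}\label{thm:cert}
Let $p$ satisfy Assumption~\ref{as:p}, and let $f$ be quasi-convex. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\CS$, let $A$ contain its first $n$ eigenvectors, and put $T_n=\sum_{i>n}\sqrt{\lambda_i}$. Then
\begin{equation}\label{eq:cert}
\Err(A)\le Cc_p\,T_n^{1/2}.
\end{equation}
For each threshold $s$ with $u=\mu(K_s)>0$,
\begin{equation}\label{eq:threshold}
\delta_\mu(K_s,A)\le Cc_p\,u^{-1/4}\log(e/u)\,T_n^{1/2}.
\end{equation}
Moreover, $\colspan(\CS)$ is the central subspace of $f$.
\end{thm}

For this class of models, then, the method reports no spurious directions and misses no relevant ones. The bound involves neither $m$, nor $n$, nor an eigenvalue gap.

\subsection{Finite samples}

For estimation we use cumulative slices, as in \cite{ZZF}. We also allow the runs, which are drawn from $p$, to be reweighted toward a more regular density $q$.

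\begin{define}[Weights]\label{def:weights}
Let a scalar $\omega$, a vector $S$, and a symmetric matrix $T$ be generated from $x\sim p$ and independent auxiliary randomness. They are \emph{weights for $q$ with size $\Gamma$ and bias $b\le1$} if $Y=(\omega,\Gamma^{-1/2}S,\Gamma^{-1}T)$ satisfies $\E|Y|^2\le6$ and
\[
\Big|\E[Y1_K(x)]-\int_K\big(q,\ \Gamma^{-1/2}\nabla q,\ \Gamma^{-1}\nabla^2q\big)\Big|\le b
\]
for every Borel $K\subseteq\R^m$. Matrices carry the Frobenius norm.
\end{define}

If $p$ satisfies Assumption~\ref{as:p}, take $q=p$ and
\begin{equation}\label{eq:plain}
\omega=1,\qquad S=-\nabla V,\qquad T=\nabla V\nabla V^\top-H.
\end{equation}
Then $b=0$, and we may take $\Gamma=\max\{\E|S|^2,(\E\|T\|_F^2)^{1/2}\}$.

\begin{alg}[Cumulative inverse regression with scores]\label{alg:one}
\textbf{Given:} independent runs $(x_i,y_i)$ and their weights $(\omega_i,S_i,T_i)$, $i=1,\dots,N$.
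\begin{enumerate}
\item For each observed output $s$, compute
\[
\big(\hat G_0(s),\hat G_1(s),\hat G_2(s)\big)=\frac1N\sum_{i:\,y_i\le s}(\omega_i,S_i,T_i).
\]
\item Compute
\[
\hat D=\frac1N\sum_{j=1}^N\Big(\hat G_1(y_j)\hat G_1(y_j)^\top-\hat G_0(y_j)\hat G_2(y_j)\Big).
\]
\item Return the eigenvectors $\hat A$ of the $n$ largest eigenvalues of $\hat D$.
\end{enumerate}
\end{alg}

After sorting the outputs, the first two steps take $O(Nm^2)$ operations.

\begin{thm}\label{thm:sample}
Let $p$ be a density on an open convex set $\Omega$, and let $f:\Omega\to\R$ be quasi-convex. Let $q$ satisfy Assumption~\ref{as:p} and lie within total variation distance $\theta$ of $p$. Run Algorithm~\ref{alg:one} with weights for $q$ of size $\Gamma$ and bias $b$. Let $0<\beta<1$ and $N\ge1/\beta$, and put $\eta=\Gamma(b+(\beta N)^{-1/2})$. With probability at least $1-\beta$, the following hold.
\begin{enumerate}
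\item[(a)] For every $n$ and every $A$,
\[
\Err(A)\le\theta+C(\beta N)^{-1/2}+C\Big[c_q^2\big((\tr Q\hat D)_++\sqrt m\,\eta\big)\Big]^{1/5}.
\]
\item[(b)] If $f$ is a ridge function with $n$ directions, then
\[
\Err(\hat A)\le\theta+C(\beta N)^{-1/2}+C\big[c_q^2\,n\eta\big]^{1/5}.
\]
\end{enumerate}
\end{thm}

For $A=\hat A$, the trace in (a) is the sum of the discarded eigenvalues of $\hat D$. The user therefore need not decide whether those eigenvalues are signal or noise, because the bound holds in either case. Part (b) needs no eigenvalue gap because it measures the error in $f$ and not an angle between subspaces.

\subsection{Arbitrary log-concave inputs}

Let $p$ be any log-concave density, standardized to mean zero and identity covariance. It may be flat, nonsmooth, or discontinuous at the boundary of its support. Given $0<\eps\le1/2$, set
\[
h=\frac{c_0\eps}m,\qquad R=C_1\sqrt{m/\eps},\qquad\tau=\frac h{9R},
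\]
where $c_0$ is a small and $C_1$ a large absolute constant. For each run draw an independent $\xi\sim N(0,I)$, put $X=(x-\tau\xi)/(1-h)$, and define
\begin{equation}\label{eq:weights}
\omega=1\{|\xi|\le R\}\,\frac{p(X)\,e^{-h|X|^2/2}}{(1-h)^m\,p(x)},\qquad S=-\frac{\omega\xi}\tau,\qquad T=\frac{\omega(\xi\xi^\top-I)}{\tau^2}.
\end{equation}
These weights need two evaluations of $p$ and no further runs of the model.

\begin{thm}\label{thm:all}
Let $p$ be a standardized log-concave density, and let $f$ be quasi-convex on the interior of its support. Let $0<\eps\le1/2$ and $0<\beta<1$. Run Algorithm~\ref{alg:one} with the weights \eqref{eq:weights} and $N\ge(m/\eps)^C/\beta$. With probability at least $1-\beta$,
\[
\Err(A)\le\eps+(m/\eps)^C(\tr Q\hat D)_+^{1/5}\qquad\text{for every }A,
\]
and, if $f$ is a ridge function with $n$ directions, $\Err(\hat A)\le\eps$.
\end{thm}

The exponent $C$ is large, but it does not depend on $p$, $f$, or $n$.

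\section{Examples}\label{sec:ex}

\begin{ex}[Beta and Dirichlet inputs]
The function $-\alpha\log t$ satisfies the self-concordance inequality with $\kappa=\alpha^{-1/2}$. A product of beta densities on $(0,1)^m$ with all parameters above $4$ therefore satisfies Assumption~\ref{as:p} with $\kappa\le1$ and $\sigma^{-2}\ge24$. A Dirichlet density with all parameters above $4$ satisfies it with $\kappa\le1$ and $\sigma^{-2}\ge3$. In both cases $c_p$ is bounded by an absolute constant. For independent $\mathrm{Beta}(5,5)$ inputs, the weights \eqref{eq:plain} have size $\Gamma\le Cm$. Thus $N\ge Cn^2m^2/(\beta\eps^{10})$ runs give $\Err(\hat A)\le\eps$ in Theorem~\ref{thm:sample}(b).
\end{ex}

\begin{ex}[Uniform inputs on the hypercube]
Here we can improve on Theorem~\ref{thm:all}. Let $p=1$ on $(0,1)^m$, and let
\[
q(x)\propto\prod_iw(x_i),\qquad w(t)=\exp\Big(-\frac ht-\frac h{1-t}\Big),\qquad 2mh\log\frac eh\le\eps\le\frac12,\quad 0<h<1.
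\]
Direct differentiation shows that $q$ satisfies Assumption~\ref{as:p} with $\kappa\le2h^{-1/2}$ and $\sigma^{-2}=32h$, so $c_q\le C/h$. Since $p$ and $q$ have the same null sets, Theorem~\ref{thm:cert} applied to $q$ identifies exactly the central subspace of every quasi-convex $f$ under uniform inputs.

Next, $\int_0^1(1-w)\le2h\log(e/h)$, which gives $\theta\le\eps$ and $q\le2$. Also $\int_0^1(w')^2\le C/h$ and $\int_0^1(w'')^2\le C/h^3$. Hence $(q,\nabla q,\nabla^2q)$ are unbiased weights of size $C(m/h^3)^{1/2}$. By Theorem~\ref{thm:sample}(b), $N\ge n^2mh^{-7}\eps^{-10}/\beta$ runs give $\Err(\hat A)\le C\eps$. At fixed $\eps$ and $\beta$, this is of order $n^2m^8$ up to logarithms.
\end{ex}

\begin{ex}[The role of the hypotheses]\label{ex:limits}
Let $p(x)\propto(1-x^2)^\alpha$ on $(-1,1)$ with $0<\alpha\le1$, and let $K=[-1/2,1/2]$. This density is $\alpha^{-1/2}$-self-concordant. Both $J_1(K)$ and $\mu(K)$ are of order one, while $M_K\le\E_K[V'']\le C\alpha$. The linear growth in $\kappa$ in \eqref{eq:flux} is therefore optimal. In the uniform limit, $M_K=0$ although $J_1(K)=1$, which is why uniform inputs must be reweighted.

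Quasi-convexity cannot be dropped from Theorem~\ref{thm:cert}. The bullseye function of \cite[Example 2]{GCC} has Gaussian inputs, is not constant, and has $\CS=0$.
\end{ex}

\section{Summary and conclusion}\label{sec:end}

For quasi-convex models, two conditional moments of the score are enough to certify a parameter reduction. Under Assumption~\ref{as:p} they identify the central subspace and bound the ridge approximation error with a dimension-free constant. For every other known log-concave input density, reweighting gives a guarantee at polynomial cost. It remains open to find the optimal number of runs, and to decide whether uniform inputs on the hypercube admit a dimension-free bound.

\appendix

\section{Proof of Theorem~\ref{thm:flux}}

We first prove the theorem with a constant that depends on the dimension. The plan of constructing a vector field with small energy and applying a trace inequality follows \cite{FMP}. We then show that dimension five is the general case.

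\begin{lem}\label{lem:energy}
In the setting of Theorem~\ref{thm:flux}, there is a smooth vector field $w$ on $K$ with $w^\top\nu=v^\top\nu$ on $\partial K$ and
\[
\E_K\big[w^\top Hw+\|\nabla w\|_F^2\big]\le v^\top M_Kv.
\]
In particular, $M_K\succeq0$.
\end{lem}

\begin{proof}
Let $Lu=\Delta u-\nabla V^\top\nabla u$. Solve the Neumann problem
\[
-Lu=\partial_vV-\E_K\partial_vV\ \text{ in }K,\qquad\partial_\nu u=0\ \text{ on }\partial K.
\]
The right side has mean zero, so there is a solution that is smooth up to the boundary. Put $s^2=\Var[\partial_vV\mid x\in K]$. Integration by parts gives
\[
s^2=\E_K[(-Lu)\,\partial_vV]=\E_K[\nabla u^\top Hv].
\]
The weighted Reilly formula \cite{KM} for a function with $\partial_\nu u=0$ reads
\[
\int_K(Lu)^2d\mu=\int_K\big(\|\nabla^2u\|_F^2+\nabla u^\top H\nabla u\big)d\mu+\int_{\partial K}\mathrm{II}(\nabla u,\nabla u)\,p\,dS,
\]
where the second fundamental form $\mathrm{II}$ is nonnegative because $K$ is convex. Hence $\E_K[\|\nabla^2u\|_F^2+\nabla u^\top H\nabla u]\le s^2$. For $w=v-\nabla u$ we obtain
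\[
\E_K\big[w^\top Hw+\|\nabla w\|_F^2\big]\le\E_K[v^\top Hv]-2s^2+s^2=v^\top M_Kv.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:low}
In dimension $d$, inequality \eqref{eq:flux} holds with a constant $C_d$ that depends only on $d$.
\end{lem}

\begin{proof}
\emph{Normalization.} Both sides of \eqref{eq:flux} are unchanged when an invertible affine map is applied to $\mu$ and $K$ and its linear part is applied to $v$. Let $U=V-\min V$. The set $\{U\le1\}$ is compact and convex with nonempty interior. By John's theorem, we may assume that it contains a unit ball and lies in the concentric ball of radius $d$. Place the origin at the minimizer of $V$. If $U(x)>1$, then $x/U(x)\in\{U\le1\}$ by convexity. Therefore
\begin{equation}\label{eq:growth}
|x|\le2d\,(1+U(x))\qquad(x\in\Omega).
\end{equation}
Also $\int e^{-U}$ is at least $e^{-1}$ times the volume of the unit ball. It follows that $p(x)\le C_de^{-|x|/(2d)}$, that every one-dimensional marginal density of $\mu$ is at most $C_d$, and that $\E e^{U/2}\le C_d$. Put $\ell=\log(e/\mu(K))$. Since $\Prob(U>t\mid x\in K)\le C_de^{-t/2}/\mu(K)$,
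\begin{equation}\label{eq:Umoment}
\E_K(1+U)^2\le C_d\ell^2.
\end{equation}

\emph{A lower bound on the Hessian.} Fix $x\in\Omega$ and a unit vector $u$, with its sign chosen so that $\partial_uV(x)\le0$. Put $\lambda^2=u^\top H(x)u$ and $t_0=1/(2(1+\kappa)\lambda)$. By self-concordance, $t\mapsto(u^\top H(x+tu)u)^{-1/2}$ is $\kappa$-Lipschitz. Thus $u^\top H(x+tu)u\le4\lambda^2$ for $0\le t\le t_0$, as long as $x+tu\in\Omega$. This keeps $V$ bounded, so the segment stays in $\Omega$, and
\[
U(x+t_0u)\le U(x)+2\lambda^2t_0^2\le U(x)+\tfrac12.
\]
By \eqref{eq:growth}, $t_0\le|x|+|x+t_0u|\le5d(1+U(x))$. Hence, for every vector $w$,
\begin{equation}\label{eq:hess}
|w|\le10d\,(1+\kappa)(1+U(x))\,\big(w^\top H(x)w\big)^{1/2}.
\end{equation}

\emph{Two facts about the barycenter.} Let $\bar x=\E_K[x]$, and let $z\in\partial K$ have outer normal $\nu$. Given $x\in K$, the variable $(z-x)^\top\nu$ is nonnegative and has density at most $C_d/\mu(K)$. Its mean therefore satisfies
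\begin{equation}\label{eq:inradius}
(z-\bar x)^\top\nu\ge\mu(K)/(2C_d).
\end{equation}
Now let $z$ be any point of $K$. The divergence theorem gives
\[
\E_K\big[d-\nabla V(x)^\top(x-z)\big]=\mu(K)^{-1}\int_{\partial K}(x-z)^\top\nu\,p\,dS\ge0.
\]
By convexity, $V(\bar x)\le\E_KV\le V(z)+\E_K[\nabla V(x)^\top(x-z)]\le V(z)+d$; this is Fradelizi's inequality \cite{Fr}. Consequently
\begin{equation}\label{eq:drift}
\nabla V(z)^\top(z-\bar x)\ge V(z)-V(\bar x)\ge-d\qquad(z\in K).
\end{equation}

\emph{The trace inequality.} Take $w$ from Lemma~\ref{lem:energy}, and apply the divergence theorem to the Lipschitz field $|w|(x-\bar x)p$. By \eqref{eq:inradius} and \eqref{eq:drift},
\begin{align*}
J_v(K)\le\int_{\partial K}|w|\,p\,dS
&\le\frac{2C_d}{\mu(K)}\int_{\partial K}|w|\,(x-\bar x)^\top\nu\,p\,dS\\
&\le2C_d\,\E_K\big[\|\nabla w\|_F\,|x-\bar x|+2d\,|w|\big].
\end{align*}
By \eqref{eq:growth} and \eqref{eq:Umoment}, $\E_K|x-\bar x|^2\le\E_K|x|^2\le C_d\ell^2$. By \eqref{eq:hess}, \eqref{eq:Umoment}, and Cauchy--Schwarz, $\E_K|w|\le C_d(1+\kappa)\ell\,(\E_K[w^\top Hw])^{1/2}$. Cauchy--Schwarz on the first term and Lemma~\ref{lem:energy} finish the proof.
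\end{proof}

The next lemma is a localization principle in the spirit of \cite{LS}. The idea of lowering the rank of a quadratic form while preserving an integral is taken from Eldan, Koehler, and Zeitouni \cite{EKZ}, who use stochastic localization for Ising models. We use a maximum principle. Gaussian measures may be degenerate, and their rank is the rank of their covariance.

\begin{lem}\label{lem:needle}
Let $\varphi:\R^j\to\R^k$ be bounded and continuous, and let $\psi:\R^j\to\R$ be bounded and upper semicontinuous. For every Gaussian measure $\gamma_0$ and every $\eps>0$, there is a Gaussian measure $\gamma$ of rank at most $k$ with
\[
\Big|\int\varphi\,d\gamma-\int\varphi\,d\gamma_0\Big|\le\eps,\qquad\int\psi\,d\gamma\ge\int\psi\,d\gamma_0-\eps.
\]
\end{lem}

\begin{proof}
For $\gamma=N(a,\Sigma)$ with $\Sigma\succeq0$, define
\[
\Phi(\gamma)=\int\psi\,d\gamma-\Lambda\Big|\int\varphi\,d\gamma-\int\varphi\,d\gamma_0\Big|^2-\zeta\big(|a|^2+2\tr\Sigma\big).
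\]
Choose $\zeta>0$ so small that $\Phi(\gamma_0)\ge\int\psi\,d\gamma_0-\eps$, and take $\Lambda=(2\|\psi\|_\infty+\eps)/\eps^2$. As a function of $(a,\Sigma)$, $\Phi$ is upper semicontinuous and tends to $-\infty$ at infinity. It therefore has a maximizer $\gamma$. The inequality $\Phi(\gamma)\ge\Phi(\gamma_0)$ gives both stated bounds.

Suppose that $\Sigma$ has rank greater than $k$. Let $\rho$ be the density of $\gamma$ on its affine support. The condition $\int\varphi\,\partial_u\rho=0$ consists of $k$ linear equations in $u$, so it has a unit solution $u$ in the range of $\Sigma$. For small $s>0$, the measures
\[
\gamma_\pm=N(a\pm su,\ \Sigma-s^2uu^\top)
\]
have the same support as $\gamma$. In the Taylor expansion of their densities, the shift contributes $\frac12s^2\partial_u^2\rho$ at second order, and the change of covariance contributes $-\frac12s^2\partial_u^2\rho$. Thus
\[
\rho_\pm=\rho\mp s\,\partial_u\rho+O(s^3)\qquad\text{in }L^1.
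\]
It follows that each $\int\varphi\,d\gamma_\pm$ equals $\int\varphi\,d\gamma+O(s^3)$, and that the average of $\int\psi\,d\gamma_\pm$ equals $\int\psi\,d\gamma+O(s^3)$. The average of $|a|^2+2\tr\Sigma$ decreases by $s^2$. Hence
\[
\tfrac12\big(\Phi(\gamma_+)+\Phi(\gamma_-)\big)=\Phi(\gamma)+\zeta s^2+O(s^3),
\]
which contradicts maximality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
By Lemma~\ref{lem:low} and homogeneity, we may assume $m>5$ and $|v|=1$. Write $x=z+tv$ with $z\in v^\perp$, and let $I(z)=\{t:z+tv\in K\}$. Define
\begin{align*}
\varphi_0(z)&=\int_\R p\,dt,&\varphi_1(z)&=\int_{I(z)}p\,dt,\\
\varphi_2(z)&=\int_{I(z)}(\partial_vV)\,p\,dt,&\varphi_3(z)&=\int_{I(z)}\big(\partial_v^2V-(\partial_vV)^2\big)p\,dt,
\end{align*}
where the integrands are evaluated at $z+tv$. If $I(z)=[t_-,t_+]$, put $\psi(z)=p(z+t_-v)+p(z+t_+v)$. If $I(z)$ is empty, put $\psi(z)=0$.

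The density $p$ is continuous on $\R^m$ and decays exponentially, so $\varphi_0$ is bounded and continuous. Since $\partial K$ contains no segment, $t_\pm$ are continuous on the projection of $K$ and coincide on its boundary. Thus $\varphi_1,\varphi_2,\varphi_3$ are bounded and continuous, and $\psi$ is bounded and upper semicontinuous.

Let $C_*=\max_{d\le5}C_d$, with $C_d$ from Lemma~\ref{lem:low}. On $\{r_0\ge r_1>0\}$ define the continuous, positively $1$-homogeneous function
\[
\Theta(r_0,r_1,r_2,r_3)=C_*(1+\kappa)\,r_0\log\frac{er_0}{r_1}\,\Big(\frac{r_3}{r_1}+\frac{r_2^2}{r_1^2}\Big)_+^{1/2}.
\]
Put $\varphi=(\varphi_0,\dots,\varphi_3)$. We claim that
\begin{equation}\label{eq:claim}
\int\psi\,d\gamma\le\Theta\Big(\int\varphi\,d\gamma\Big)
\end{equation}
for every Gaussian measure $\gamma$ on $v^\perp$ with $\int\varphi_1\,d\gamma>0$.

First let $\gamma$ have rank at most four, with affine support $E$ and density $\rho$ on $E$. On the affine space $E+\R v$, which has dimension at most five, consider the probability density
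\[
\tilde p(z+tv)=p(z+tv)\,\rho(z)\Big/\int\varphi_0\,d\gamma.
\]
Its potential is the restriction of $V$ plus a convex quadratic in $z$. It is therefore $\kappa$-self-concordant, and its derivatives along $v$ are those of $V$. Because $\int\varphi_1\,d\gamma>0$, the space $E+\R v$ contains a nondegenerate segment of $K$ and so meets the interior of $K$. It is then transversal to $\partial K$, and the section $\tilde K=K\cap(E+\R v)$ is a smooth body. With $r=\int\varphi\,d\gamma$, the quantities in \eqref{eq:flux} for $\tilde p$ are
\[
\tilde\mu(\tilde K)=\frac{r_1}{r_0},\qquad v^\top M_{\tilde K}v=\frac{r_3}{r_1}+\frac{r_2^2}{r_1^2},\qquad J_v(\tilde K)=\frac1{r_0}\int\psi\,d\gamma.
\]
So \eqref{eq:claim} is Lemma~\ref{lem:low}. For a Gaussian measure of any rank, \eqref{eq:claim} follows from Lemma~\ref{lem:needle} with $k=4$ and the continuity of $\Theta$, on letting $\eps\to0$.

Finally, apply \eqref{eq:claim} to $N(0,sI)$ on $v^\perp$, multiply by $(2\pi s)^{(m-1)/2}$, and let $s\to\infty$. Homogeneity and dominated convergence give $\int\psi\,dz\le\Theta(\int\varphi\,dz)$. This is \eqref{eq:flux}.
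\end{proof}

\section{Proofs of Proposition~\ref{prop:contain}, Corollary~\ref{cor:sets}, and Theorem~\ref{thm:cert}}

\begin{proof}[Proof of Proposition~\ref{prop:contain}]
Fix $v\ne0$. On almost every chord of $\Omega$ in direction $v$, the functions $\nabla p$, $\nabla^2p$, and $|\nabla p|^2/p$ are integrable. So $\nabla p$ has a limit at each end of the chord. At an infinite end the limit is zero, by integrability of $\nabla p$. At a finite end, $p$ tends to zero and is at most a constant times the distance to the end. A nonzero limit would then make $|\nabla p|^2/p$ nonintegrable. Thus both $p$ and $\nabla p$ vanish at both ends. For every bounded $\chi$ that is constant along these chords,
\begin{equation}\label{eq:parts}
\int\chi\,\partial_vp=0,\qquad\int\chi\,(\nabla^2p)v=0.
\end{equation}
If $A^\top v=0$, we may take for $\chi$ any bounded function of $g(A^\top x)$. This gives $\E[\partial_vV\mid y]=0$ and $\E[(H-\nabla V\nabla V^\top)v\mid y]=0$. Hence $B(y)v=0$ almost surely, and $\CS v=0$.
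\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
A probability measure whose potential has Hessian at least $\sigma^{-2}I$ on a convex domain satisfies
\[
\inf_c\E|\chi-c|\le\sigma\sqrt{\pi/2}\;\E|\nabla\chi|
\]
for smooth Lipschitz $\chi$. This follows from Gaussian isoperimetry and Caffarelli's contraction theorem \cite{Ca}. It applies to the conditional law of $x$ given $A^\top x$, so
\[
\Psi(\chi):=\E\inf_c\E\big[|\chi-c|\,\big|\,A^\top x\big]\le\sigma\sqrt{\pi/2}\;\E|Q\nabla\chi|.
\]
The functional $\Psi$ is continuous on $L^1(\mu)$, and $\Psi(1_K)=\delta_\mu(K,A)$.

Let $K\subset\Omega$ be a smooth body, and let $\xi\sim N(0,Q)$. Apply the last inequality to mollifications of $1_K$ and pass to the limit. Since $|Q\nu|=\sqrt{\pi/2}\,\E|\xi^\top\nu|$,
\[
\delta_\mu(K,A)\le\sigma\sqrt{\pi/2}\int_{\partial K}|Q\nu|\,p\,dS=\frac\pi2\,\sigma\,\E_\xi J_\xi(K).
\]
Now use Theorem~\ref{thm:flux} and $\E(\xi^\top M_K\xi)^{1/2}\le(\tr QM_K)^{1/2}$.

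For a general convex $K$, take smooth bodies increasing to the interior of $K$. The boundary of $K$ is a null set, so $\delta_\mu(\cdot,A)$, the probability, and the matrix \eqref{eq:M} all converge by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
The event $x\in K_s$ is determined by $y$. The law of total covariance therefore gives $M_{K_s}\preceq\E[B(y)\mid y\le s]$. Let $v_i$ be the orthonormal eigenvectors of $\CS$. By Cauchy--Schwarz,
\[
v_i^\top M_{K_s}v_i\le\E\big[|B(y)v_i|\,\big|\,y\le s\big]\le u^{-1/2}\sqrt{\lambda_i}.
\]
Summing over $i>n$ and applying Corollary~\ref{cor:sets} gives \eqref{eq:threshold}.

When $s\sim\pi_y$, the variable $u=\Prob(y\le s)$ is stochastically at least uniform on $(0,1)$. The function $u^{-1/4}\log(e/u)$ is decreasing and integrable. Hence \eqref{eq:layer} gives \eqref{eq:cert}.

If $n$ is the rank of $\CS$, then $T_n=0$, and $\delta_\mu(K_s,A)=0$ for every $s$. Thus $f(x)=g_A(A^\top x)$ almost surely. Proposition~\ref{prop:contain} shows that every other subspace with this property contains $\colspan(\CS)$.
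\end{proof}

\section{Proof of Theorem~\ref{thm:sample}}

\emph{Population quantities.} We also write $q$ for the measure with density $q$. For a convex $K\subseteq\R^m$, put $(G_0,G_1,G_2)=\int_K(q,\nabla q,\nabla^2q)$ and
\[
D(K)=G_1G_1^\top-G_0G_2.
\]
If $G_0=0$, then $D(K)=0$. Otherwise $D(K)=G_0^2M_K\succeq0$, where $M_K$ is computed under $q$. Write $\delta=\delta_q(K,A)$. Then $\delta\le G_0$, and Corollary~\ref{cor:sets} gives $\delta\le Cc_qG_0^{-3/2}(\tr QD(K))^{1/2}$. Together these give $\delta^{5/2}\le Cc_q(\tr QD(K))^{1/2}$. Changing the measure from $q$ to $\mu$ costs at most $\theta$, so
\begin{equation}\label{eq:fifth}
\delta_\mu(K,A)\le\theta+C\big(c_q^2\tr QD(K)\big)^{1/5}.
\end{equation}

\emph{Sampling error.} For independent copies $(Y_i,y_i)$ with $Y_i$ in a Euclidean space,
\[
\E\sup_s\Big|\frac1N\sum_iY_i1\{y_i\le s\}-\E\big[Y1\{y\le s\}\big]\Big|^2\le\frac{16\,\E|Y|^2}N.
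\]
To see this, symmetrize with random signs, condition on the data, sort by $y_i$, and apply Doob's inequality. We use this bound for the $Y$ of Definition~\ref{def:weights} and for $Y=1$. With probability at least $1-\beta$, both suprema are at most $C(\beta N)^{-1/2}$. Work on this event.

Let $\tilde K_s\subseteq\R^m$ be any convex sets with $\tilde K_s\cap\Omega=K_s$, and put $\bar D=N^{-1}\sum_jD(\tilde K_{y_j})$. In the scaled variables of Definition~\ref{def:weights}, $D$ is $\Gamma$ times a fixed quadratic map. Its arguments are bounded by an absolute constant and are estimated to within $b+C(\beta N)^{-1/2}$. Therefore
\begin{equation}\label{eq:Derr}
\|\hat D-\bar D\|_F\le C\eta.
\end{equation}

Since $\min(a,1-a)=a-(2a-1)_+$, the function $s\mapsto\delta_\mu(K_s,A)$ is a difference of two nondecreasing functions with values in $[0,1]$. Replacing $\pi_y$ in \eqref{eq:layer} by the empirical law of the outputs thus costs at most $C(\beta N)^{-1/2}$, uniformly in $A$. By \eqref{eq:fifth} and Jensen's inequality,
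\begin{equation}\label{eq:master}
\Err(A)\le\theta+C(\beta N)^{-1/2}+C\big(c_q^2\tr Q\bar D\big)^{1/5}.
\end{equation}

\emph{Part (a).} Take $\tilde K_s=K_s$. By \eqref{eq:Derr}, $\tr Q\bar D\le\tr Q\hat D+C\sqrt m\,\eta$.

\emph{Part (b).} Let $f(x)=g(A_*^\top x)$ on $\Omega$, and take $\tilde K_s=K_s+\ker A_*^\top$. By \eqref{eq:parts} applied to $q$, the matrix $\bar D$ vanishes on $\ker A_*^\top$. It is therefore positive semidefinite with rank at most $n$. By \eqref{eq:Derr} and Weyl's inequality, the $m-n$ trailing eigenvalues of $\hat D$ have magnitude at most $C\eta$. For $\hat Q=I-\hat A\hat A^\top$, it follows that $\hat Q\bar D\hat Q$ has operator norm at most $C\eta$ and rank at most $n$. So $\tr\hat Q\bar D\le Cn\eta$, and \eqref{eq:master} applies.\qed

\section{Proof of Theorem~\ref{thm:all}}

Let $Z=\E e^{-h|x|^2/2}$, so that $1-hm/2\le Z\le1$. Dividing the weights \eqref{eq:weights} by $Z$ multiplies $\hat D$ by $Z^{-2}\in[1,4]$ and does not change $\hat A$. We analyze these normalized weights.

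Let $X$ have density $p_h(x)=p(x)e^{-h|x|^2/2}/Z$, let $\xi\sim N(0,I)$ be independent of $X$, and let $q=e^{-W}$ be the density of
\[
x'=(1-h)X+\tau\xi.
\]

\emph{Regularity of $q$.} If two independent vectors have potentials with Hessians at least $\sigma_1^{-2}I$ and $\sigma_2^{-2}I$, then their sum has a potential with Hessian at least $(\sigma_1^2+\sigma_2^2)^{-1}I$ \cite{SW}. Hence $\nabla^2W\succeq\sigma^{-2}I$ with $\sigma^2=2/h$. Differentiating the convolution gives
\[
\nabla W=\tau^{-1}\E[\xi\mid x'],\qquad\nabla^2W=\tau^{-2}\big(I-\Cov[\xi\mid x']\big),
\]
and $|D^3W[u,u,u]|$ is $\tau^{-3}$ times the magnitude of the third central moment of $u^\top\xi$ given $x'$. The conditional law of $\xi$ is a standard Gaussian multiplied by a log-concave function. Thus $u^\top\xi$ is conditionally log-concave with variance at most $|u|^2$ \cite{BL}, and its third central moment has magnitude at most $C|u|^3$. It follows that $q$ satisfies Assumption~\ref{as:p} with $\kappa=C(\sigma/\tau)^3$.

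\emph{The weights are bounded.} A standardized log-concave density satisfies $p(u)\ge e^{-Cm}\sup p$ for $|u|\le1/9$ \cite[Theorem 5.14]{LV}. If $|\xi|\le R$, then $u=\tau\xi/h$ has $|u|\le1/9$, and $x'=(1-h)X+hu$. By log-concavity,
\[
p(x')\ge p(X)^{1-h}p(u)^h\ge e^{-Chm}p(X).
\]
In particular, $p(x')>0$ whenever $p(X)>0$ and $|\xi|\le R$. A change of variables now shows that $\omega$ is the density of the law of $(x',\xi)$, restricted to $|\xi|\le R$, with respect to the law of $(x,\xi)$. It also shows that $\omega\le e^{Chm}\le1+\eps/4$ when $c_0$ is small. Hence the total variation distance between $p$ and $q$ satisfies
\[
\theta\le\eps/4+\Prob(|\xi|>R),\qquad\text{where }\ \Prob(|\xi|>R)\le e^{-R^2/8}\ \text{ for }C_1\ge2.
\]

\emph{Size and bias.} For every Borel set $K$,
\[
\int_K(q,\nabla q,\nabla^2q)=\E\Big[1_K(x')\Big(1,\ -\frac\xi\tau,\ \frac{\xi\xi^\top-I}{\tau^2}\Big)\Big].
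\]
The weights reproduce the right side except on the event $|\xi|>R$. Since $\omega\le2$, $\E|\xi|^2=m$, and $\E\|\xi\xi^\top-I\|_F^2=m^2+m$, they have size $\Gamma=8m/\tau^2$. By Cauchy--Schwarz, their bias is at most $b=2e^{-R^2/16}$.

\emph{Conclusion.} Both $c_q$ and $\Gamma$ are bounded by a fixed power of $C_1m/\eps$, whereas $b=2\exp(-C_1^2m/(16\eps))$. We can therefore choose the absolute constant $C_1$ so that $\theta\le\eps/2$ and $c_q^2m\Gamma b\le c_1\eps^5$, for any prescribed absolute $c_1>0$. Taking $N\ge(m/\eps)^C/\beta$ with $C$ large makes both $(\beta N)^{-1/2}$ and $c_q^2m\Gamma(\beta N)^{-1/2}$ at most $c_1\eps^5$ as well. For $c_1$ small, both assertions follow from Theorem~\ref{thm:sample}.\qed

\end{document}
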